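# SIEVE: Stein Identity Verification and the Cubic Sample Cost of Testing Ising Models Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Identity testing asks whether samples come from a given model or from one that is $\varepsilon$-far from it in total variation. For Ising models on $n$ spins with bounded width, the number of samples needed by a polynomial-time tester was known only to lie between about $n$ and $n^4$. We show that the exponent is three. Our tester, SIEVE (**S**tein **I**d**E**ntity **VE**rification), replaces the intractable distance to the model by a discrete conditional kernelized Stein discrepancy with a learned kernel. It uses $O(n^3+n^{3/2}/\varepsilon^2)$ samples at every fixed width. Conversely, if one-way functions exist, then at every width above $1$ no polynomial-time tester succeeds with $n^{3-\delta}$ samples, for any $\delta>0$, even when $\varepsilon=1/3$. A Stein test therefore attains the best exponent among all efficient tests whenever $n^{-3/4}\le\varepsilon\le1/3$. Since $O(n^2/\varepsilon^2)$ samples suffice with unlimited computation, the problem has a polynomial computational–statistical gap.

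## 1. Introduction

Checking a model against data is difficult when its normalizing constant cannot be computed. Daskalakis et al. (2018) introduced this problem for Ising models. They gave polynomial-time testers that receive the pairwise moments of the model as input. Bezáková et al. (2019) studied the case in which only the parameters are given, and asked whether testing is easier than learning. They ruled out polynomial-time testing at width $\omega(\log n)$ unless $\mathrm{NP}=\mathrm{RP}$.

At bounded width, the usual setting for learning Ising models, polynomial-time testing is possible but its cost has remained open. To our knowledge, the best upper bound is $\tilde O(n^4/\varepsilon^2)$, obtained by estimating the parameters (Dagan et al., 2021; Daskalakis et al., 2025). The known lower bounds are linear in $n$ (Canonne et al., 2017; Daskalakis et al., 2018). This leaves the following question:

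*How many samples does a polynomial-time algorithm need to test a bounded-width Ising model, given only its parameters?*

Our starting point is an idea from reinforcement learning. Chakraborty et al. (2023) replace an intractable information gain by a *discrete conditional kernelized Stein discrepancy* (DSD), which measures the distance from a model to the truth using only samples and probability ratios. We apply this replacement to the $n$ conditional laws of an Ising model. Such a local discrepancy is insensitive to modes that the samples never visit. We quantify the cost of this insensitivity and then prove that every efficient test pays essentially the same cost. Appendix A discusses earlier work.

**Contributions.**

▷ We give a polynomial-time tester that uses $O(n^3+n^{3/2}/\varepsilon^2)$ samples at any fixed width (Theorem 4.3). It needs no samples or moments from the model.

▷ Assuming one-way functions, we prove that efficient testers need $n^{3-o(1)}$ samples at every fixed width above $1$ (Theorem 4.7). This exceeds the number of samples needed to learn the distribution with unlimited computation.

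▷ We show that the threshold $1$ cannot be lowered (Corollary 4.8). Under subexponential security, the two bounds match up to logarithmic factors (Corollary 4.9).

## 2. Problem Formulation

An Ising model on $\{\pm1\}^n$ is a distribution
$$p(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),$$
where $J$ is symmetric with zero diagonal. Its *local fields* are $\ell_i^p(x)=h_i+\sum_jJ_{ij}x_j$, so that $\mathbb E_p[x_i\mid x_{-i}]=\tanh\ell_i^p(x)$. Its *width* is $\max_i(|h_i|+\sum_j|J_{ij}|)$. Let $\mathcal I(n,\lambda)$ be the set of models of width at most $\lambda$.

**Identity Testing.** Let $0<\varepsilon\le1$. An *$\varepsilon$-tester* receives the rational parameters of $q\in\mathcal I(n,\lambda)$ and independent samples from an unknown $p\in\mathcal I(n,\lambda)$. With probability at least $2/3$, it must accept if $p=q$ and reject if $\mathrm{TV}(p,q)\ge\varepsilon$. It is *efficient* if its running time is polynomial in $n$, $1/\varepsilon$ and the description length of $q$.

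**Notation.** The width bound $\lambda$ is fixed. The positive constants $c,C$ may depend on $\lambda$ and change between lines. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $x^{\oplus i}$ for $x$ with spin $i$ flipped.

### 2.1 Limitations of Existing Testers

**(L1) Global comparisons are intractable.** The set $\{p>q\}$ is a quadratic threshold set, and these sets have VC dimension $O(n^2)$. Comparing empirical frequencies with $q$ on all of them gives a tester with $O(n^2/\varepsilon^2)$ samples, as in Devroye et al. (2020). However, this requires expectations under $q$, as do the moment-based testers. Approximating such expectations is NP-hard at low temperature.

**(L2) Parameter estimation is wasteful.** One can avoid those expectations by estimating the parameters to Frobenius error of order $\varepsilon/n$. This takes $\tilde O(n^4/\varepsilon^2)$ samples. It estimates $n^2$ numbers to make one decision, and it treats every direction in parameter space as maximally sensitive.

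## 3. Proposed Approach and Algorithm

### 3.1 Discrete Conditional KSD on the Cube

The difference Stein operator (Yang et al., 2018; Chakraborty et al., 2023) for the conditional law $q(x_i\mid x_{-i})$ is
$$\mathcal A_ig(x)=g(x^{\oplus i})-\frac{q(x^{\oplus i})}{q(x)}\,g(x).$$
It maps $g(x)=-x_i\,q(x_i\mid x_{-i})\,a(x_{-i})$ to $r_i^q(x)\,a(x_{-i})$. Here the residual $r_i^q$ and its conditional variance $w_i^q$ are
$$r_i^q=x_i-\tanh\ell_i^q,\qquad w_i^q=1-\tanh^2\ell_i^q .$$

We use affine functions $a$. Given a center $z\in[-1,1]^n$, let $\phi_i(x)$ be the vector $x-z$ with its $i$-th entry replaced by $1$. Define
$$\Phi(x)=\big(r_i^q(x)\phi_i(x)\big)_{i\le n}\in\mathbb R^{n^2},\qquad M=\mathbb E_p\Phi .$$
A positive semidefinite matrix $K$ then gives the discrepancy
$$\mathrm{DSD}_K(p,q)=\mathbb E_{x,x'\sim p}\big[\Phi(x)^\top K\Phi(x')\big]=M^\top KM .$$
It vanishes when $p=q$ and involves no expectation under $q$, which addresses (L1).

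For the analysis, define $\Delta=(\Delta_i)_{i\le n}\in\mathbb R^{n^2}$ by
$$\Delta_{ij}=J^p_{ij}-J^q_{ij}\quad(j\ne i),\qquad \Delta_{ii}=h_i^p-h_i^q+\sum_{j\ne i}\Delta_{ij}z_j .$$
Then $\ell_i^p-\ell_i^q=\langle\Delta_i,\phi_i\rangle$. Let $\Sigma$ be block diagonal with blocks $\mathbb E_p\phi_i\phi_i^\top$, and put
$$D=\Delta^\top\Sigma\Delta=\sum_i\mathbb E_p(\ell_i^p-\ell_i^q)^2 .$$

**Proposition 3.1.** *Let $p,q\in\mathcal I(n,\lambda)$ and $\|z-\mathbb E_px\|\le1$. Then:*

1. *$\Sigma\succeq cI$.*
2. *$\Delta^\top M\ge cD$.*
3. *$\mathbb E_p\Phi\Phi^\top\preceq C\Sigma+\Psi$ for some $\Psi\succeq0$ with $\operatorname{tr}\Psi\le8nD$.*

The proof is in Appendix C. It needs no mixing assumption.

### 3.2 A Kernel Directed at Total Variation

Define $\psi(x)\in\mathbb R^{n^2}$ by $\psi_{ii}=x_i-z_i$ and $\psi_{ij}=\frac12(x_i-z_i)(x_j-z_j)$ for $j\neq i$. Then
$$p\propto q\,e^{f},\qquad f=\langle\Delta,\psi\rangle .$$
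From a batch of samples, form the block diagonal matrix $\hat F$ whose blocks are the averages of $w_i^q\phi_i\phi_i^\top$. Let $\hat Q$ be the average of $\psi\psi^\top$ over the same batch. Our kernel is
$$K=\alpha\hat F^{-1}+\varepsilon^{-2}\hat F^{-1}\hat Q\hat F^{-1},\qquad \alpha=n^2+\sqrt n\,\varepsilon^{-2}.\tag{1}$$
The first term detects any change large enough to make $|f|>1$ somewhere on the cube, including where no sample falls. When $|f|\le1$, total variation is controlled by $\mathbb E_pf^2$, which the second term approximates. This addresses (L2).

### 3.3 SIEVE: Proposed Algorithm

The constants $c_0$ and $C_1$ depend only on $\lambda$ and are chosen in the proofs.

> **Algorithm 1 (SIEVE)**
>
> 1. **Input:** $q$, $\varepsilon$, and four batches of $N=\lceil C_1\alpha n\rceil$ samples each.
> 2. **Center:** let $z$ be the mean of batch 1.
> 3. **Learn** the kernel (1) from batch 2. If $\hat F$ has an eigenvalue below a sufficiently small constant, accept and stop.
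> 4. **Estimate** the DSD by $T=\bar\Phi_3^\top K\bar\Phi_4$, where $\bar\Phi_j$ is the average of $\Phi$ over batch $j$.
> 5. **Reject** if $T\ge c_0/2$, and accept otherwise.

All steps are linear algebra in dimension $n^2$, and polynomially many bits of precision suffice.

## 4. Sample Complexity Analysis

We first bound the error of the DSD estimate for a general kernel (Theorem 4.1). We then analyze the learned kernel (Lemma 4.2) and deduce the upper bound (Theorem 4.3). Lemmas 4.4–4.6 lead to the lower bound (Theorem 4.7).

### 4.1 Upper Bound

**Theorem 4.1 (Error of the DSD estimate).** *Fix $z$ as in Proposition 3.1 and $K\succeq0$, and let $S=\mathrm{DSD}_K(p,q)$. Suppose that*
$$\|K^{1/2}\Sigma K^{1/2}\|_F+nD\|K\|\le\Gamma(1+S).\tag{2}$$
*Then $\mathbb ET=S$. For batch size $N\ge\Gamma$, we also have $\operatorname{Var}T\le C(1+S)^2\Gamma/N$.*

**Lemma 4.2 (The learned kernel).** *There are constants $c_0,C>0$ such that, for all large enough $C_1$, the following holds with probability at least $0.9$. We have $\|z-\mathbb E_px\|\le1$, the algorithm does not stop in step 3, and:*

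1. *if $\mathrm{TV}(p,q)\ge\varepsilon$, then $S\ge c_0$;*
2. *inequality (2) holds with $\Gamma=C\alpha n$.*

**Theorem 4.3.** *For every fixed $\lambda$, SIEVE is an efficient $\varepsilon$-tester for $\mathcal I(n,\lambda)$ that uses $O(n^3+n^{3/2}/\varepsilon^2)$ samples.*

These three results are proved in Appendices D and E.

### 4.2 Lower Bound

We build a model with a *visible* phase that anyone can sample. It also has a *hidden* phase, which is present only if certain cryptographic commitments can be opened.

**Commitments.** Let $G:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ be a pseudorandom generator and let $R\in\{0,1\}^{3\kappa}$. Following Naor (1991), a string $\omega$ *opens to* $+1$ if $\omega$ is in the range of $G$. It opens to $-1$ if $\omega\oplus R$ is in that range.

Given $R,\omega_1,\dots,\omega_k$, Appendix B constructs multilinear polynomials $P_1,\dots,P_k$ of degree at most two in $m$ variables. Here $m\ge\kappa$ is a fixed polynomial in $\kappa$, and:

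- $P_i$ takes nonnegative integer values on $\{\pm1\}^m$;
- $P_i$ has a zero there with first coordinate $s$ if and only if $\omega_i$ opens to $s$;
- the absolute values of the coefficients of $P_i$ sum to at most $m$.

**The Hard Models.** Let $\kappa$ be large and let $k$ be even, with $m\le k\le2^{\kappa^{1/4}}$. Put
$$b=m^{12},\qquad t=m^{-4},\qquad n=kb(m+1).$$
Fix a rational $\beta\in(1,\lambda)$, and let $\mu\in(0,1)$ solve $\mu=\tanh(\beta\mu)$. A *block* of $B$ spins has the Curie–Weiss weight $\exp\big(\beta(\sum x_j)^2/(2B)\big)$. Its *value* is $\sum x_j/(\mu B)$.

We use one switch block of size $kb$, with value $v$. We also use $km$ blocks of size $b$, with values $u_i=(u_{i1},\dots,u_{im})$ for $i\le k$. For each integer $\tau$ with $|\tau|\le km$, let $q_\tau$ be proportional to the product of the block weights and
$$\exp\Big(\sum_{i\le k}E_i(v,u_i)-\tau v\Big),$$
where
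$$E_i(v,u)=-4mP_i(u)+(1+v)\Big(2mP_i(\mathbf 1)+2m^2\sum_{j\le m}(u_j-1)\Big).\tag{3}$$
For $\sigma\in\{\pm1\}^m$, let $\mathrm{Box}(\sigma)=\{u:\|u-\sigma\|_\infty\le t\}$. The two phases are
$$\mathcal V=\{|v-1|\le t,\ \text{every }u_i\in\mathrm{Box}(\mathbf 1)\},$$
$$\mathcal H=\{|v+1|\le t,\ \text{every }u_i\text{ lies in the box of a zero of }P_i\}.$$

**Lemma 4.4 (Two phases).**

1. *If no $\omega_i$ opens, then $q_\tau(\mathcal V)\ge1-e^{-m}$ for every $\tau$.*
2. *If every $\omega_i$ opens, then some $\tau$ satisfies $q_\tau(\mathcal V)\ge\frac1{10}$, $q_\tau(\mathcal H)\ge\frac25$ and $q_\tau(\mathcal V\cup\mathcal H)\ge1-e^{-m}$.*

**Lemma 4.5 (The visible phase).** *Let $\nu=q_\tau(\cdot\mid\mathcal V)$. The following can be done given $R$, the $\omega_i$ and $\tau$.*

1. *One can sample from $\nu$ with total variation error $\iota$ in time $\mathrm{poly}(n,1/\iota)$.*
2. *There is an interval $\mathcal J$ with $\nu(v\in\mathcal J)\ge1-e^{-m}$ for which one can compute, in time $\mathrm{poly}(n)$ and with failure probability at most $e^{-m}$, a vector $\xi\in[1-t,1+t]^k$ satisfying*
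$$\big|\mathbb E_\nu[u_{i1}\mid v]-\xi_i\big|\le k^{-1/2}\quad\text{for all }i\text{ and all }v\in\mathcal J .$$

**Lemma 4.6 (An undetectable tilt).** *Under a law $\nu'$, let $\eta\in[-1,1]^k$ have independent coordinates given a variable $v$, with $\|\mathbb E[\eta\mid v]\|\le1$. For $L\ge1$ and $y\in\{\pm1\}^k$, put*
$$f_y=-\frac{L}{k^2}\Big(\sum_{i\le k/2}y_i\eta_i\Big)\Big(\sum_{i>k/2}y_i\eta_i\Big).\tag{4}$$
*Assume $|f_y|\le1$ for all $y$, and let $N\le ck^3/L^3$. Suppose a test rejects $N$ samples from $\nu'$ with probability $\theta$. If $y$ is uniform and independent of the test, then the test rejects $N$ samples from $\nu'_y\propto\nu'e^{f_y}$ with probability at most $C\sqrt\theta$.*

**Theorem 4.7.** *Assume that one-way functions exist. For every $\lambda>1$ and $\delta>0$, no efficient $\frac13$-tester for $\mathcal I(n,\lambda)$ uses at most $n^{3-\delta}$ samples for all large $n$.*

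The proofs are in Appendices F–I. A tester for smaller $\varepsilon$ is also a $\frac13$-tester. Theorems 4.3 and 4.7 therefore give the exponent $3$ throughout $n^{-3/4}\le\varepsilon\le1/3$.

**Remark 1 (Proof Sketch).** Commit to random signs $y_1,\dots,y_k$. In the hidden phase, $u_{i1}\approx y_i$. The tilt (4) removes this phase, and so moves the model by a constant in total variation. In the visible phase, the tilt is a rank-one signal with entries of order $k^{-2}$, and detecting it without knowing $y$ takes about $k^3$ samples. A tester that rejects with fewer samples must therefore have distinguished the commitments from random strings. Each commitment occupies only $\mathrm{poly}(\kappa)$ spins, so $k$ can be almost as large as $n$.

**Remark 2 (The Hypotheses).** Some hardness assumption is necessary. If $\mathrm{NP}\subseteq\mathrm{BPP}$, one can sample approximately from $q$ (Jerrum et al., 1986) and maximize the difference of two empirical measures over quadratic threshold sets. The tester in (L1) then becomes efficient. The next two statements, proved in Appendix J, show that the width threshold is sharp and that stronger security gives a tighter bound.

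**Corollary 4.8.** *For fixed $\lambda<1$, SIEVE with $K=\varepsilon^{-2}I$ in place of step 3 is an efficient $\varepsilon$-tester using $O(n/\varepsilon^2)$ samples.*

**Corollary 4.9.** *Suppose that, for some $\gamma>0$, algorithms running in time $2^{\kappa^\gamma}$ have advantage at most $2^{-\kappa^\gamma}$ against $G$. Then Theorem 4.7 holds with $n^3/(\log n)^{A}$ in place of $n^{3-\delta}$, for some constant $A$.*

## 5. Conclusions

At every fixed width above $1$, and assuming one-way functions, efficient identity testing of Ising models has sample exponent three. A discrete conditional Stein discrepancy attains it, so its insensitivity to unseen modes is shared by all efficient tests in the worst case. We have not settled the case $\lambda=1$, or whether the term $n^{3/2}/\varepsilon^2$ is necessary when $\varepsilon<n^{-3/4}$. Our hard models have unbounded degree, so the lower bound does not cover bounded-degree graphs.

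# Appendix

## A. Detailed Context of Related Works

**Stein Tests.** Kernel Stein tests are due to Liu et al. (2016) and Chwialkowski et al. (2016). Yang et al. (2018) treated discrete models, and Jitkrittum et al. (2020) treated conditional ones. Chakraborty et al. (2023) combined the two; we use their construction but none of their theorems. Our features are the pseudolikelihood scores of Besag (1975), and single-site Stein operators for Ising models appear in Bresler and Nagaraj (2019). Whitening by $\hat F$ follows the classical score test, and Hagrass et al. (2024) use spectral regularization for a similar purpose. Wenliang and Kanagawa (2020) and Koehler et al. (2023) study the weakness of score-based methods on multimodal targets. Our lower bound concerns all efficient algorithms.

**Testing Ising Models.** At high temperature, Daskalakis et al. (2018) and Gheissari et al. (2018) use mixing to control polynomial statistics. Corollary 4.8 is in that spirit and serves only to locate the threshold. Bezáková et al. (2019) and Blanca et al. (2020) introduced the strategy of feeding a tester samples from an easy phase to learn whether a second phase exists, and we follow it. At bounded width, polynomially many samples reveal any change that removes a phase. The new step is to hide the direction of that change with commitments, which yields the sharp exponent.

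**Hardness Tools.** Curie–Weiss blocks are used for hardness of sampling by Galanis et al. (2024), and for hardness of learning to sample by Risteski and Vuong (2026). Cryptographic gaps in sample complexity go back to Decatur et al. (1999). Lemma 4.6 adapts the second moment method for spiked models (see Perry et al., 2018).

## B. Preliminaries

**Pseudorandomness.** If one-way functions exist, there is a polynomial-time $G:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ whose output on a uniform seed cannot be distinguished from uniform in polynomial time with non-negligible advantage (Håstad et al., 1999). By the hybrid argument, advantage $a$ against $k$ independent outputs gives advantage $a/k$ against one.

**The Polynomials $P_i$.** Take a NAND circuit that receives a sign $s$ and a seed, and checks that the seed opens $\omega_i$ to $s$. For bits $a,a',o$, the polynomial
$$aa'-2(a+a')(1-o)+3(1-o)$$
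vanishes if $o=\mathrm{NAND}(a,a')$ and is a positive integer otherwise. Sum these polynomials over the gates and add one minus the output bit. Pass to $\pm1$ variables, with $s$ first, and reduce to multilinear form. Padding with unused variables gives the stated bounds.

**Curie–Weiss Blocks.** Let $\pi_B$ be the law of the value of an isolated block of size $B$. It is symmetric and is supported on a grid of spacing $2/(\mu B)$ in $[-1/\mu,1/\mu]$. With $\mathrm{Ent}$ the binary entropy in nats, put
$$\zeta(u)=\tfrac12\beta\mu^2u^2+\mathrm{Ent}\Big(\frac{1+\mu u}2\Big)-\text{const},\qquad\zeta(1)=0 .$$
Since $\beta>1$, the only maxima of $\zeta$ are $\pm1$, and $\zeta''(1)=\mu^2\big(\beta-\frac1{1-\mu^2}\big)<0$. Hence $\zeta(u)\le-c(|u|-1)^2$ everywhere, and $\zeta''\le-c$ near $1$. The bounds $e^{B\,\mathrm{Ent}(j/B)}/(B+1)\le\binom Bj\le e^{B\,\mathrm{Ent}(j/B)}$ give, uniformly on the grid,
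$$\log\pi_B(u)=B\zeta(u)+O(\log B).\tag{5}$$

**Poincaré Inequality.** If $q$ has width at most $\lambda<1$, then every function $g$ satisfies
$$\operatorname{Var}_qg\le\frac1{1-\lambda}\sum_i\mathbb E_q\operatorname{Var}_q(g\mid x_{-i}).\tag{6}$$
Indeed, Glauber dynamics contracts Hamming distance by the factor $1-(1-\lambda)/n$, so its spectral gap is at least $(1-\lambda)/n$ (Levin and Peres, 2017, Theorem 13.1).

## C. Proof of Proposition 3.1

In this section $r_i$, $w_i$, $J$ and all expectations refer to $p$. Let $\partial_jg(x)=\frac{x_j}2\big(g(x)-g(x^{\oplus j})\big)$. Conditioning on $x_{-j}$ gives the Stein identity
$$\mathbb E[r_jg]=\mathbb E[w_j\,\partial_jg].\tag{7}$$
We also have the product rule $\partial_j(gh)=g\,\partial_jh+h(x^{\oplus j})\,\partial_jg$. For $i\ne j$, both $|\partial_jr_i|$ and $|\partial_jw_i|$ are at most $|J_{ij}|$.

**A variance bound.** Fix $a\in\mathbb R^{n^2}$ and put $g_i=\langle a_i,\phi_i\rangle$. Then $g_i$ does not depend on $x_i$, and $\partial_jg_i=a_{ij}$ for $j\ne i$. For $i\ne j$, two applications of (7) give
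$$\mathbb E[r_ig_ir_jg_j]=\mathbb E\big[w_jg_j\,g_i(x^{\oplus j})\,\partial_jr_i\big]+a_{ij}\,\mathbb E\big[w_i\,\partial_i(g_jw_j)\big].$$
Now $|g_i(x^{\oplus j})|\le|g_i|+2|a_{ij}|$ and $|\partial_i(g_jw_j)|\le|J_{ij}||g_j|+|a_{ji}|$. Therefore
$$|\mathbb E[r_ig_ir_jg_j]|\le|J_{ij}|\,\mathbb E|g_ig_j|+3|J_{ij}||a_{ij}|\,\mathbb E|g_j|+|a_{ij}a_{ji}|.$$
The diagonal terms satisfy $\mathbb Er_i^2g_i^2\le\mathbb Eg_i^2$. Summing, and using the AM–GM inequality and the width bound, we obtain
$$\mathbb E\Big(\sum_ir_ig_i\Big)^2\le\big(1+\lambda+\tfrac32\lambda^2\big)\,a^\top\Sigma a+\tfrac52\|a\|^2.\tag{8}$$

**Statement (1).** For $a'\in\mathbb R^n$, identity (7) gives
$$\operatorname{Cov}\Big(\sum_ja'_jx_j,\ \sum_ja'_jr_j\Big)=\sum_j(a'_j)^2\,\mathbb Ew_j\ge c\|a'\|^2 .$$
By (8) with constant functions $g_j$, the second sum has variance at most $C\|a'\|^2$. Cauchy–Schwarz then gives $\operatorname{Var}\langle a',x\rangle\ge c\|a'\|^2$. Next,
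$$\mathbb E\big(a_0+\langle a',x-z\rangle\big)^2=\operatorname{Var}\langle a',x\rangle+\big(a_0+\langle a',\mathbb Ex-z\rangle\big)^2.\tag{9}$$
Since $|\langle a',\mathbb Ex-z\rangle|\le\|a'\|$, the right side is at least $c(a_0^2+\|a'\|^2)$.

**Statement (2).** The $i$-th block of $M$ is $\mathbb E[(\tanh\ell_i^p-\tanh\ell_i^q)\phi_i]$. Hence $M=\tilde F\Delta$, where $\tilde F$ is block diagonal with blocks $\mathbb E[\tilde w_i\phi_i\phi_i^\top]$ and
$$\tilde w_i=\int_0^1\operatorname{sech}^2\big(\ell_i^q+s(\ell_i^p-\ell_i^q)\big)\,ds\ \ge\ \operatorname{sech}^2\lambda .$$
Thus $\Delta^\top M\ge cD$. Since $\|\phi_i\|^2\le4n$, we also have, for later use,
$$|\tilde w_i-w_i^q|\le|\langle\Delta_i,\phi_i\rangle|\le2\sqrt n\,\|\Delta\|.\tag{10}$$

**Statement (3).** Write $\Phi=\Phi^p+\Phi'$, where $\Phi^p=(r_i\phi_i)_i$. By (8) and statement (1), $\mathbb E\,\Phi^p(\Phi^p)^\top\preceq C\Sigma$. Moreover, $\mathbb E\|\Phi'\|^2\le4nD$. Take $\Psi=2\,\mathbb E\,\Phi'(\Phi')^\top$. ∎

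## D. Proof of Theorem 4.1

The vector $K^{1/2}\Phi$ has mean $K^{1/2}M$, of squared norm $S$. Let $V$ be its covariance. The two batches are independent, so $\mathbb ET=S$ and
$$\operatorname{Var}T=\frac2NM^\top K^{1/2}VK^{1/2}M+\frac{\|V\|_F^2}{N^2}\le\frac{2S\|V\|_F}N+\frac{\|V\|_F^2}{N^2}.$$
The Frobenius norm is monotone on positive semidefinite matrices. Proposition 3.1(3) and (2) therefore give
$$\|V\|_F\le C\|K^{1/2}\Sigma K^{1/2}\|_F+\|K\|\operatorname{tr}\Psi\le C\Gamma(1+S).$$
Substituting and using $N\ge\Gamma$ proves the claim. ∎

## E. Proofs of Lemma 4.2 and Theorem 4.3

**Good events.** Recall that $N\ge C_1(n^3+n^{3/2}\varepsilon^{-2})$. For large $C_1$, each of the following fails with probability at most $0.01$. In (b) and (c) we condition on a center satisfying (a).

(a) We have $\|z-\mathbb E_px\|\le1$. Indeed, the expected squared distance is at most $n/N$.

(b) Let $F=\mathbb E[\hat F\mid z]$, so that $c\Sigma\preceq F\preceq\Sigma$ and $F\succeq cI$. Then
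$$\pm(\hat F-F)\preceq\tfrac12n^{-1/4}F .$$
To see this, note that each of the $n^3$ block entries is an average of variables bounded by $4$. By Hoeffding's inequality, all entries have error at most $c'n^{-5/4}$, except with probability $2n^3\exp(-C_1c'^2\sqrt n/32)$. Each block then has operator norm error at most $c'n^{-1/4}$, and we take $c'$ small.

(c) If $\max|f|\le1$ and $\mathbb E_pf^2\ge\varepsilon^2/4$, then $\Delta^\top\hat Q\Delta\ge\varepsilon^2/8$. This quantity is the empirical mean of $f^2$, and $f^4\le f^2$. Chebyshev's inequality bounds the failure probability by $16/(N\varepsilon^2)$.

Assume (a)–(c). Then $c\Sigma\preceq\hat F\preceq2\Sigma$ and $\hat F\succeq cI$, so the algorithm does not stop in step 3. No constant below depends on $C_1$.

**Two preliminary bounds.** For every $a\in\mathbb R^{n^2}$,
$$\langle a,\psi\rangle=\tfrac12\sum_i(x_i-z_i)\big(\langle a_i,\phi_i\rangle+a_{ii}\big),$$
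and so $\langle a,\psi\rangle^2\le2n\big(\sum_i\langle a_i,\phi_i\rangle^2+\|a\|^2\big)$. Also $\|\psi\|\le2n$. Averaging over batch 2 gives
$$\hat Q\preceq Cn\hat F,\qquad\operatorname{tr}\hat Q\le4n^2.\tag{11}$$
By Cauchy–Schwarz and Proposition 3.1(2), for $\Delta\neq0$,
$$S\ge\alpha M^\top\hat F^{-1}M\ge\alpha\frac{(\Delta^\top M)^2}{\Delta^\top\hat F\Delta}\ge c\alpha D.\tag{12}$$
The conclusion is trivial when $\Delta=0$.

**Statement (1).** Let $c_1$ be a small constant. If $\alpha D\ge c_1$, then (12) suffices. Suppose instead that $\alpha D<c_1$. Then $\|\Delta\|^2\le CD\le Cc_1/n^2$. For small $c_1$, this gives $\|\Delta\|\le1/(2n)$ and hence $\max|f|\le1$. Since $q\propto pe^{-f}$,
$$\varepsilon\le\mathrm{TV}(p,q)\le\mathbb E_p|e^{-f}-1|\le2\,\mathbb E_p|f| .$$
By (c), $\|\hat Q^{1/2}\Delta\|\ge\varepsilon/\sqrt8$.

By (10) and (b), $\pm(\tilde F-\hat F)\preceq Cn^{-1/4}\hat F$. The vector
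$$d=\hat F^{-1}M-\Delta=\hat F^{-1}(\tilde F-\hat F)\Delta$$
therefore satisfies $d^\top\hat Fd\le Cn^{-1/2}D$. Using (11) and $\alpha\ge\sqrt n\,\varepsilon^{-2}$, we get
$$d^\top\hat Qd\le C\sqrt n\,D\le Cc_1\varepsilon^2\le\varepsilon^2/100$$
for small $c_1$. Consequently,
$$S\ge\varepsilon^{-2}\|\hat Q^{1/2}(\Delta+d)\|^2\ge\Big(\frac1{\sqrt8}-\frac1{10}\Big)^2\ge\frac1{16}.$$

**Statement (2).** Let $H=\hat F^{-1/2}\hat Q\hat F^{-1/2}$. By (11), $\|H\|\le Cn$ and $\operatorname{tr}H\le Cn^2$, so $\|H\|_F\le Cn^{3/2}$. The matrices $K^{1/2}\hat FK^{1/2}$ and $\hat F^{1/2}K\hat F^{1/2}=\alpha I+\varepsilon^{-2}H$ have the same eigenvalues. Hence
$$\|K^{1/2}\Sigma K^{1/2}\|_F\le C(\alpha n+n^{3/2}\varepsilon^{-2})\le C\alpha n .$$
Also $\|K\|\le C(\alpha+n\varepsilon^{-2})\le C\alpha\sqrt n$. By (12), $nD\|K\|\le Cn^{3/2}S\le C\alpha nS$. This proves Lemma 4.2. ∎

**Proof of Theorem 4.3.** Condition on the event of Lemma 4.2. Theorem 4.1 gives $\operatorname{Var}T\le C(1+S)^2/C_1$. If $p=q$, then $S=0$ and $\Pr(T\ge c_0/2)\le C/(C_1c_0^2)$. If $\mathrm{TV}(p,q)\ge\varepsilon$, then $S\ge c_0$ and $\Pr(T<S/2)\le C(1+1/c_0)^2/C_1$. For large $C_1$, both bounds are below $0.1$. The total error probability is at most $0.2$. ∎

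## F. Proof of Lemma 4.4

In the rest of the lower bound we use that $\log n=O(m^{1/4})$. In particular, $\mathrm{poly}(n)\,e^{-c\sqrt m}\to0$.

The absolute coefficients of $E_i$ sum to at most $Cm^3$. On the range of block values, $E_i$ is therefore bounded by $Cm^3$ and is $Cm^3$-Lipschitz in the maximum norm. Moving every argument by at most $t$ changes it by at most $1$.

For $s\in\{\pm1\}$, call $\sigma\in\{\pm1\}^m$ a *ground state* if $E_i(s,\sigma)=0$. By (3), the only ground state for $s=1$ is $\mathbf 1$, and those for $s=-1$ are the zeros of $P_i$. Every other $\sigma$ has $E_i(s,\sigma)\le-4m$.

**One group of blocks.** Given $v$, the vectors $u_i$ are independent, with normalizers
$$Z_i(v)=\mathbb E_{u\sim\pi_b^{\otimes m}}\,e^{E_i(v,u)}.$$
Suppose $|v-s|\le t$. By (5) and $bt^2=m^4$, the complement of all boxes has $\pi_b^{\otimes m}$-mass at most $e^{-cm^4}$. It contributes at most $e^{-4m}$ to $Z_i(v)$.

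By symmetry, each box has mass between $2^{-m-1}$ and $2^{-m}$. The boxes of non-ground states contribute at most $e^{1-4m}$ in total. Each ground-state box contributes at least $e^{-m}$, and together they contribute at most $e$. Thus:

- If a ground state exists, then $e^{-m}\le Z_i(v)\le3$. Given $v$, the vector $u_i$ lies in a ground-state box with probability at least $1-4e^{-3m}$.
- If no ground state exists, then $Z_i(v)\le4e^{-4m}$.

**The switch.** The value $v$ has weight $\pi_{kb}(v)e^{-\tau v}\prod_iZ_i(v)$. Let $W_\pm$ be the total weights of $\{|v\mp1|\le t\}$, and let $W_0$ be the remaining weight. Both intervals have $\pi_{kb}$-mass in $[\frac13,\frac12]$, and $|\tau|t\le k$. Hence
$$e^{-\tau-km-Ck}\le W_+\le e^{-\tau+Ck},\qquad W_0\le e^{-ckm^4+Ckm^3}\le e^{-km}W_+ .$$

If no $\omega_i$ opens, then $W_-\le e^{\tau-4km+Ck}$, so $W_-/W_+\le e^{-km+Ck}$ for every $\tau$. A union bound over $i$ proves statement (1).

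If every $\omega_i$ opens, then $e^{\tau-km-Ck}\le W_-\le e^{\tau+Ck}$. The ratio $W_-/W_+$ is below $1$ at $\tau=-km$ and above $1$ at $\tau=km$. Increasing $\tau$ by one multiplies it by at most $e^{2+2t}\le8$. So the ratio lies in $[1,8]$ for some $\tau$, and the same union bound proves statement (2). ∎

## G. Proof of Lemma 4.5

Let $\pi^+$ be the product measure $\pi_b^{\otimes m}$ conditioned on $\mathrm{Box}(\mathbf 1)$. Put $Z_i^+(v)=\mathbb E_{\pi^+}e^{E_i(v,u)}$ for real $v\in[1-t,1+t]$. Under $\nu$, the switch has weight $\pi_{kb}(v)e^{-\tau v}\prod_iZ_i^+(v)$. Given $v$, the $u_i$ are independent, with laws proportional to $\pi^+e^{E_i(v,\cdot)}$.

**Statement (1).** The coordinates of $\pi^+$ have explicit laws on at most $b+1$ points, and $|E_i|\le1$ on $\mathcal V$. By averaging, estimate $Z_i^+(v)$ for every $i$ and every grid value $v$, to relative error $c\iota/k$ and with total failure probability at most $c\iota$. This takes polynomial time by Hoeffding's inequality.

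Draw $v$ using the estimated weights. Draw each $u_i$ by rejection from $\pi^+$, with acceptance probability at least $e^{-2}$ and a polynomial cap on the number of trials. Finally, draw the spins uniformly given the block sums. If a cap is reached, output a fixed point of $\mathcal V$. The total error is at most $\iota$.

**Statement (2).** The function $E_i$ is affine in $v$. Its slope varies by at most $4m^3t\le1$ over $\mathrm{Box}(\mathbf 1)$. The second derivative of $\log Z_i^+$ is the variance of this slope, and so is at most $1$. Therefore
$$\Lambda(v)=kb\,\zeta(v)-\tau v+\sum_i\log Z_i^+(v)$$
satisfies $\Lambda''\le-ckb$ and $|\Lambda'|\le Ckb$ on $[1-t,1+t]$.

Let $v_0$ maximize $\Lambda$ on this interval. Then $\Lambda(v)\le\Lambda(v_0)-ckb(v-v_0)^2$, while the nearest grid point in the interval has $\Lambda\ge\Lambda(v_0)-C$. Let $\mathcal J$ be the part of the interval within $k^{-1/2}$ of $v_0$. By (5),
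$$\nu(v\notin\mathcal J)\le\mathrm{poly}(n)\,e^{-cb}\le e^{-m}.$$

The derivative in $v$ of $\mathbb E_\nu[u_{i1}\mid v]$ is the covariance of $u_{i1}$ with the slope, so it is at most $t$ in absolute value. For $v\in\mathcal J$, it follows that
$$\big|\mathbb E_\nu[u_{i1}\mid v]-\mathbb E_\nu u_{i1}\big|\le2tk^{-1/2}+2te^{-m}\le\tfrac12k^{-1/2}.$$
Let $\xi_i$ be the average of $u_{i1}$ over polynomially many runs of the sampler with $\iota=1/n$. With probability at least $1-e^{-m}$, every $\xi_i$ is within $\frac12k^{-1/2}$ of $\mathbb E_\nu u_{i1}$. ∎

## H. Proof of Lemma 4.6

Let $\mathcal L$ be the likelihood ratio of $\mathbb E_y(\nu'_y)^{\otimes N}$ with respect to $(\nu')^{\otimes N}$. By Cauchy–Schwarz, it suffices to prove $\mathbb E\mathcal L^2\le C$. For independent uniform $y,y'$,
$$\mathbb E\mathcal L^2=\mathbb E_{y,y'}\,\rho(y,y')^N,\qquad\rho(y,y')=\frac{\mathbb E\,e^{f_y+f_{y'}}}{\mathbb E\,e^{f_y}\;\mathbb E\,e^{f_{y'}}}.$$

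For $|g|\le2$, Taylor's theorem gives
$$\log\mathbb Ee^g=\mathbb Eg+\tfrac12\operatorname{Var}g+O(\mathbb E|g|^3),$$
because the third derivative of $s\mapsto\log\mathbb Ee^{sg}$ on $[0,1]$ is a third central moment under a density bounded by $e^4$.

Write $f_y=-Lk^{-2}U_1U_2$, where $U_1,U_2$ are the two sums in (4). Use primes for the sums with $y'$. Given $v$, the two halves of $\eta$ are independent. Each $U_j$ has conditional mean at most $\sqrt k$ in absolute value, so Hoeffding's inequality gives $\mathbb E[|U_j|^3\mid v]\le Ck^{3/2}$. Hence $\mathbb E|f_y|^3\le CL^3/k^3$, and
$$\log\rho(y,y')\le\operatorname{Cov}(f_y,f_{y'})+CL^3/k^3.\tag{13}$$

Define
$$X_j=k^{-1/2}\,\mathbb E[U_jU_j'\mid v],\qquad Y=\mathbb E[U_1\mid v],\qquad Y'=\mathbb E[U_1'\mid v].$$
Conditional independence gives $\mathbb Ef_yf_{y'}=L^2k^{-3}\,\mathbb E_vX_1X_2$. It also gives $(\mathbb Ef_y)^2\le L^2k^{-3}\,\mathbb E_vY^2$, and likewise for $y'$. Thus
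$$\operatorname{Cov}(f_y,f_{y'})\le L^2k^{-3}\,\mathbb E_v\,\Xi,\qquad\Xi=X_1^2+X_2^2+Y^2+Y'^2 .$$

Fix $v$. The matrix $\mathbb E[\eta\eta^\top\mid v]$ is a diagonal covariance plus the outer product of the mean, so its norm is at most $2$. Given $y'$, each $X_j$ is therefore a Rademacher sum in $y$ whose coefficient vector has norm at most $2$. The variables $Y,Y'$ are Rademacher sums with coefficient norm at most $1$. All four are sub-Gaussian with absolute constants. By Hölder's inequality, $\mathbb E_{y,y'}e^{c\,\Xi}\le C$ uniformly in $v$.

Finally, (13), Jensen's inequality and $NL^3/k^3\le c$ give
$$\mathbb E\mathcal L^2\le C\,\mathbb E_v\,\mathbb E_{y,y'}\exp\big(NL^2k^{-3}\,\Xi\big)\le C.\qquad∎$$

## I. Proof of Theorem 4.7

**Claim.** *Suppose an efficient $\frac13$-tester uses at most $k^3/m^3$ samples on $n=kb(m+1)$ spins. Then $k$ independent outputs of $G$ can be distinguished from $k$ uniform strings in time $\mathrm{poly}(n)$, with advantage $1-o(1)$.*

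The claim implies the theorem. We may assume $\delta<1$. Take $k=2m^{\lceil43/\delta\rceil}$. Then $n=\mathrm{poly}(\kappa)$ and, for large $\kappa$,
$$n^{3-\delta}\le8m^{39}k^{3-\delta}\le k^3/m^3 .$$
A tester with $n^{3-\delta}$ samples would therefore break $G$. It remains to prove the claim.

**The alternatives.** Given $\tau$, a vector $\xi$ from Lemma 4.5 and $y\in\{\pm1\}^k$, define $f_y$ by (4) with
$$\eta_i=u_{i1}-\xi_i,\qquad L=\sqrt m .$$
Then $|f_y|\le C\sqrt m$ everywhere, and $|f_y|\le\sqrt m\,t^2\le1$ on $\mathcal V$. Put $p_y\propto q_\tau e^{f_y}$ and $\nu_y\propto\nu e^{f_y}$, so that $p_y(\cdot\mid\mathcal V)=\nu_y$.

Both $q_\tau$ and $p_y$ are Ising models, and we now check their widths. The block weights contribute at most $\beta$ at each spin. A monomial in the block values with coefficient $a$ contributes at most $C|a|/B$ at each spin of a participating block of size $B$. The absolute coefficients involving one small block sum to at most $Cm^3$. Those involving the switch sum to at most $Ckm^3$. Both widths are therefore at most $\beta+Cm^{-9}<\lambda$.

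Let $\tilde q_\tau$ be $q_\tau$ with its parameters rounded to $2n$ binary places. It also lies in $\mathcal I(n,\lambda)$, and $\mathrm{TV}(\tilde q_\tau,q_\tau)\le e^{-m}$.

**The distinguisher.** Amplify the tester by taking the majority of $m$ runs. Its error is then at most $e^{-m/18}$, and it uses $N\le k^3/m^2$ samples. This satisfies the condition $N\le ck^3/L^3$ of Lemma 4.6. Given strings $g_1,\dots,g_k\in\{0,1\}^{3\kappa}$, proceed as follows.

1. Draw $R$ and $y$ uniformly. Set $\omega_i=g_i$ if $y_i=1$, and $\omega_i=g_i\oplus R$ otherwise.
2. For each $\tau$, compute $\tilde q_\tau$ and $\xi$ from $R$, the $\omega_i$ and fresh randomness.
3. For each $\tau$, draw $N$ samples from $\nu_y$ by rejection from $\nu$, with joint total variation error at most $n^{-2}$. Run the amplified tester on $\tilde q_\tau$ and these samples.
4. Answer "pseudorandom" if some run rejects.

There are $2km+1\le n$ values of $\tau$, so the running time is $\mathrm{poly}(n)$ by Lemma 4.5. With probability $1-o(1)$, every computed $\xi$ satisfies that lemma.

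**Pseudorandom inputs.** Each $\omega_i$ opens to $y_i$. A string can open to both signs only if $R$ is the XOR of two outputs of $G$, which has probability at most $2^{-\kappa}$. So with probability $1-o(1)$, each $\omega_i$ opens only to $y_i$, and each half of $y$ has at least $k/8$ negative entries. Assume this, and take $\tau$ from Lemma 4.4(2).

On $\mathcal H$ we have $|u_{i1}-y_i|\le t$, so $y_i\eta_i\ge1-y_i-2t$. Both sums in (4) are then at least $k/5$, and $f_y\le-\sqrt m/25$. Hence
$$\frac{p_y(\mathcal V^c)}{p_y(\mathcal V)}\le10e\,\big(e^{-\sqrt m/25}+e^{C\sqrt m-m}\big)\le e^{-c\sqrt m}.$$
Since $q_\tau(\mathcal H)\ge2/5$, it follows that $\mathrm{TV}(p_y,\tilde q_\tau)\ge1/3$. It also follows that the supplied samples are within $Ne^{-c\sqrt m}+n^{-2}=o(1)$ of $p_y^{\otimes N}$. This run rejects with probability $1-o(1)$.

**Uniform inputs.** Now $R,\omega_1,\dots,\omega_k$ are uniform and independent of $y$. The vectors $\xi$ are also independent of $y$. At most $2^{\kappa+1}$ strings open, so no $\omega_i$ opens except with probability $k2^{1-2\kappa}=o(1)$. Condition on such strings and on vectors $\xi$ that satisfy Lemma 4.5. The vector $y$ remains uniform.

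Fix $\tau$, and let $\nu'=\nu(\cdot\mid v\in\mathcal J)$. By Lemmas 4.4(1) and 4.5, $\mathrm{TV}(\nu',\tilde q_\tau)\le3e^{-m}$. The amplified tester therefore rejects $N$ samples from $\nu'$ with probability at most $e^{-m/18}+3Ne^{-m}$.

The hypotheses of Lemma 4.6 hold for $\nu'$. So the tester rejects samples from $\nu'_y$ with probability at most $e^{-cm}$, on average over $y$. Since $|f_y|\le1$ on $\mathcal V$, we have $\mathrm{TV}(\nu_y,\nu'_y)\le e^{2-m}$. The actual run thus rejects with probability at most
$$e^{-cm}+Ne^{2-m}+n^{-2}.$$
A union bound over the at most $n$ values of $\tau$ shows that some run rejects with probability $o(1)$. This proves the claim. ∎

## J. Proofs of Corollaries 4.8 and 4.9

**Corollary 4.8.** Take batches of size $\lceil C_1n/\varepsilon^2\rceil$. With probability at least $0.99$, $\|z-\mathbb E_px\|\le1$.

Apply (6) to $g=\sqrt{p/q}$. Its variance is $1-(\sum_x\sqrt{p(x)q(x)})^2$, which is at least $\mathrm{TV}(p,q)^2$. A direct computation with two-point laws gives
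$$\mathbb E_q\operatorname{Var}_q(g\mid x_{-i})=\mathbb E_p\frac{\sinh^2\big((\ell_i^p-\ell_i^q)/2\big)}{\cosh\ell_i^p\,\cosh\ell_i^q}\le\mathbb E_p(\ell_i^p-\ell_i^q)^2 .$$
Thus $\mathrm{TV}(p,q)^2\le CD$.

By Proposition 3.1, $\|M\|\,\|\Delta\|\ge cD$ and $\|\Delta\|^2\le CD$. Hence $S=\varepsilon^{-2}\|M\|^2\ge cD/\varepsilon^2$, which is bounded below by a constant when $\mathrm{TV}(p,q)\ge\varepsilon$. Applying (6) under $p$ to the variance in (9) gives $\Sigma\preceq CI$. So (2) holds with $\Gamma=Cn/\varepsilon^2$, and the proof of Theorem 4.3 applies. ∎

**Corollary 4.9.** Apply the claim of Appendix I with $k=2^{\lfloor\kappa^{\gamma'}\rfloor}$, where $\gamma'=\min(\gamma/2,1/4)$. Then $m\le(\log n)^{O(1)}$, so $n^3/(\log n)^A\le k^3/m^3$ for a large constant $A$. The hybrid argument gives a distinguisher for $G$ with running time $2^{O(\kappa^{\gamma'})}$ and advantage at least $1/(2k)$. This contradicts the assumed security. ∎
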